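# Replicable Reinforcement Learning with Self-Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many episodes self-play needs if two runs with the same random seed and independent data must return exactly the same equilibrium. For two-player zero-sum Markov games with $S$ states, $A$ and $B$ actions and horizon $H$, we give a $\rho$-replicable algorithm that finds an $\alpha$-approximate Nash equilibrium in $\widetilde O(H^8S^2(A+B)^2/(\alpha^2\rho^2))$ episodes. We prove that $\Omega(H^4S^2\min\{A,B,H^2/\alpha^2\}^2/(\alpha^2\rho^2))$ episodes are necessary. For comparable action sets and small $\alpha$, this settles the sample complexity at $S^2AB/(\alpha^2\rho^2)$, up to logarithmic and horizon factors. Replicability therefore brings back the dependence on the joint action space that ordinary self-play avoids. For $n\times n$ matrix games we obtain the rate $\widetilde\Theta(n/\alpha^2+\min\{n,\alpha^{-2}\}^2/(\alpha^2\rho^2))$, with no relation assumed between $n$ and $\alpha$. The algorithm shares a feature with differentially private self-play: upper and lower value iteration driven by perturbed visitation counts.

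## 1 Introduction

A zero-sum game usually has many approximate equilibria, and the one that self-play finds depends on the sampled trajectories. A team that publishes its code and seed still cannot promise that an auditor, training on fresh data, will recover the same policy. Replicability (Impagliazzo et al., 2022) formalizes this promise: two runs that share their internal randomness must have identical outputs with probability $1-\rho$.

Replicable single-agent reinforcement learning (RL) was introduced by Karbasi et al. (2023) and Eaton et al. (2023). Hopkins et al. (2025) showed that it multiplies the usual sample complexity by at most about $S/\rho^2$, a factor with only logarithmic dependence on the number of actions. Their proof selects one good action per state. In a game, the learner must instead select a mixed strategy that withstands every reply.

Without replicability, this extra difficulty is cheap. Self-play needs a number of episodes proportional to $A+B$, although there are $AB$ joint actions (Bai et al., 2020; Jin et al., 2021). We know of no corresponding result under replicability.

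**Question 1.1.** *What is the sample complexity of replicable self-play in zero-sum Markov games? Can it still scale with $A+B$?*

| Markov games | Replicable | Sample complexity |
|---|---|---|
| V-learning (Jin et al., 2021) | No | $S(A+B)/\alpha^2$ |
| Rounding the Q-function (Karbasi et al., 2023)† | Yes | $S^2A^2B^2/(\alpha\rho)^2$ |
| **Theorem 5.2** | Yes | $S^2(A+B)^2/(\alpha\rho)^2$ |
| **Theorem 5.4** | Yes | $S^2AB\min\{A,B\}/(\alpha\rho)^2$ |
| **Lower bound (Theorem 4.2)** | Yes | $S^2\min\{A,B,\alpha^{-2}\}^2/(\alpha\rho)^2$ |
| *MDPs ($B=1$)* | | |
| Hopkins et al. (2025) | Yes | $S^2A/(\alpha\rho)^2$ |
| Lower bound (Hopkins et al., 2025) | Yes | $S^2/(\alpha\rho)^2$ |

*Table 1: Our results (bold) and earlier work, omitting logarithms and powers of $H$. †: Their theorem concerns discounted MDPs with a simulator. The entry is its rate with $SAB$ in place of the number of state-action pairs.*

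**Our contributions.**

- We design Rep-Nash-VI (Algorithm 1), which reduces replicable self-play to a subroutine for matrix games that we call a Sampler (Theorem 4.1). Our main Sampler gives $\widetilde O(H^8S^2(A+B)^2/(\alpha\rho)^2)$ episodes without a simulator. A second Sampler is better for very unequal action sets.
- We prove a lower bound against all adaptive algorithms (Theorem 4.2). It matches the upper bound in $S,A,B,\alpha,\rho$ when $A\asymp B$ and $\alpha\lesssim H/\sqrt A$. In particular, scaling with $A+B$ is impossible.
- For square matrix games we also determine the rate when actions are numerous (Theorem 4.3). The additional cost of replicability stops growing at $n\approx\alpha^{-2}$, where it equals $\widetilde\Theta(\alpha^{-6}\rho^{-2})$.

### 1.1 Related work

A related algorithm is DP-Nash-VI (Qiao and Wang, 2024), a differentially private version of Nash-VI (Liu et al., 2021). It perturbs visitation counts, shifts them so that their error has a known sign, and converts them into bonuses for an upper and a lower value iteration. The perturbation is an interchangeable module. Our algorithm has a similar outline and borrows this modularity, but we need a different kind of stability. Privacy hides one trajectory, whereas replicability must hide the resampling of all trajectories.

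The closest result is that of Hopkins et al. (2025). We borrow two of their ideas: averaging many runs of Q-learning to stabilize exploration, and applying correlated sampling to all states of a layer at once. Our lower bound follows the isoperimetric viewpoint of Hopkins et al. (2024), whose bounds concern non-adaptive sampling. Appendix A credits the remaining tools.

The main new ingredient is the Sampler of Section 5.1, which stabilizes a mixed strategy at a cost proportional to the size of a square payoff matrix. It is matched by a family of games in which every near-optimal strategy encodes estimates of as many independent parameters as there are actions, up to a constant.

## 2 Problem Setup

### 2.1 Markov Games and Nash Equilibrium

A game has states $\mathcal S$, action sets $\mathcal A$ and $\mathcal B$ of sizes $A$ and $B$, horizon $H$ and initial state $s_1$. The transitions $P_h(\cdot\mid s,a,b)$ are unknown and the rewards $r_h(s,a,b)\in[0,1]$ are known. The max-player picks $a$, the min-player picks $b$, and the learner controls both.

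We write $V_h^\star$ for the Nash value. The values of policies $\mu$ and $\nu$ against their best responses are $V_h^{\mu,\dagger}$ and $V_h^{\dagger,\nu}$. The pair $(\mu,\nu)$ is *$\alpha$-approximate Nash* if
$$V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)\le\alpha .$$

A *matrix game* is a matrix $M\in[0,1]^{A\times B}$, with value $\mathrm{val}(M)=\min_q\max_a(Mq)_a$. A query $(a,b)$ returns an independent $[0,1]$-valued variable with mean $M(a,b)$. The norm $\|M\|_\infty$ is the largest absolute entry. Throughout, $\alpha,\rho,\beta\in(0,1)$.

### 2.2 Replicability in Multi-agent RL

**Definition 2.1.** An algorithm is *$\rho$-replicable* if, in every game, two runs with the same random seed and independent environment randomness have the same output with probability at least $1-\rho$. The seed contains all of the algorithm's coins. The algorithm is an *$(\alpha,\beta,\rho)$-learner* if, in addition, its output is $\alpha$-approximate Nash with probability at least $1-\beta$.

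**Lemma 2.2** (Correlated sampling; Angel and Spinka, 2019; Kalavasis et al., 2023). *Fix a $\sigma$-finite measure on a Polish space. There are a random seed $\xi$ and a map $\mathrm{CS}(\cdot\,;\xi)$ such that, for all distributions $G,G'$ with densities under this measure,*
$$\mathrm{CS}(G;\xi)\sim G,\qquad \mathbb P[\mathrm{CS}(G;\xi)\ne\mathrm{CS}(G';\xi)]\le2\,\mathrm{TV}(G,G').$$

Every call to CS below uses its own independent part of the seed. We write $\mathrm{Hel}^2(G,G')=1-\int\sqrt{dG\,dG'}$. This quantity is subadditive over products and satisfies $\mathrm{TV}^2\le2\,\mathrm{Hel}^2\le\mathrm{KL}$.

## 3 Algorithm

Algorithm 1 takes a Sampler as input. A Sampler returns a *distribution* over a strategy and a value estimate, and this distribution must depend only weakly on the data.

**Assumption 3.1** (Sampler with cost $\Gamma$). Let $\iota$ be an integer with $2(A+B)\le e^{\iota/8}$, and let $\tau,\kappa\in[e^{-\iota/8},1]$. On any $A\times B$ or $B\times A$ matrix game $M$, the Sampler makes at most $\Gamma/(\tau\kappa)^2$ queries, where $AB\le\Gamma\le\mathrm{poly}(A,B,\iota)$. It returns a distribution $\widehat G$ over pairs $(q,v)$, with $q$ a column strategy and $v\in\mathbb R$, such that:

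1. Some distribution $G$, determined by $(M,\tau,\kappa,\iota)$, satisfies $\mathbb E\,\mathrm{Hel}^2(\widehat G,G)\le\kappa^2$. All these distributions have densities under one fixed $\sigma$-finite measure.
2. With probability at least $1-4e^{-\iota}$ over the Sampler's run and $(q,v)\sim\widehat G$,
$$\max_a(Mq)_a\le v+3\tau\le\mathrm{val}(M)+3\iota\tau .$$

**Parameters.** Set $\iota=\lceil C\log(2HSAB/(\alpha\rho\beta))\rceil$ and
$$n_0=H^3\Gamma\iota,\quad K_0=\Big\lceil\Big(\tfrac{500H^2\iota}{\alpha}\Big)^2Sn_0\Big\rceil,\quad R=\Big\lceil\tfrac{32SH\iota^3}{\rho^2}\Big\rceil,\quad K_1=\Big\lceil\tfrac{RK_0}{H}\Big\rceil,\quad \kappa=\tfrac{\rho}{24H\sqrt S}.$$
Since $R$ and $K_0$ are polynomial in $\iota$ and the problem parameters, a large enough constant $C$ ensures
$$112\,HSAB\,RK_0\le\rho\beta\,e^{\iota/8}.\tag{1}$$

**The routine Explore.** This is optimistic Q-learning (Jin et al., 2018) over joint actions $c=(a,b)$, run for $K_0$ episodes. In episode $k$ it uses the artificial reward
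$$x_h^k(s)=\sqrt{n_0/(n_0+N_h^k(s))},$$
where $N_h^k(s)$ counts visits to $(h,s)$ in earlier episodes. It starts from $Q_h\equiv H$ and acts greedily with a fixed tie-breaking rule. It keeps $V_h(s)=\min\{H,\max_cQ_h(s,c)\}$ and $V_{H+1}=0$. On the $t$-th visit to $(h,s,c)$, with next state $s'$, it sets
$$Q_h(s,c)\leftarrow(1-\eta_t)Q_h(s,c)+\eta_t\Big[x_h^k(s)+V_{h+1}(s')+\sqrt{H^3\iota/t}\Big],\qquad\eta_t=\tfrac{H+1}{H+t}.$$

---

**Algorithm 1: Replicable Nash Value Iteration (Rep-Nash-VI)**

1. Run Explore $R$ times. Let $N_{h,j}(s)$ be the final counts of run $j$. Let $\pi^{\rm exp}$ be the uniform mixture of all $RK_0$ policies played.
2. Set $\widehat\phi_h(s)=\frac1R\sum_j\log(n_0+N_{h,j}(s))$ and draw $\widetilde\phi\leftarrow\mathrm{CS}\big(\mathcal N(\widehat\phi,\frac1{2\iota}I)\big)$.
3. Set $\widetilde N_h(s)=\min\{e^{\widetilde\phi_h(s)-1},2K_0\}$ and $\tau_h(s)=2\sqrt{n_0/\widetilde N_h(s)}$. Call $(h,s)$ *active* if $\tau_h(s)\le1$.
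4. Set $\overline V_{H+1}=0$. For $h=H,\dots,1$:
   - For each active $(h,s)$, start a Sampler with parameters $(\tau_h(s),\kappa)$ on the matrix $M_{h,s}=(r_h+P_h\overline V_{h+1})(s,\cdot,\cdot)/H$.
   - Play $K_1$ episodes, following $\pi^{\rm exp}$ until step $h$. If the Sampler at $s_h$ has a pending query $(a,b)$, play it and answer $(r_h(s_h,a,b)+\overline V_{h+1}(s_{h+1}))/H$. All other actions are arbitrary.
   - If some Sampler has not finished, abort. Otherwise draw $(q_s,v_s)_s\leftarrow\mathrm{CS}(\bigotimes_s\widehat G_s)$, with a fixed dummy symbol at inactive states.
   - At active states, set $\nu_h(s)=q_s$ and let $\overline V_h(s)$ be $H(v_s+3\tau_h(s))$ clipped to $[0,H-h+1]$. Elsewhere, let $\nu_h(s)$ be uniform and $\overline V_h(s)=H-h+1$.
5. Repeat step 4 with the players exchanged and rewards $1-r_h$. This gives $\mu$ and values $\overline V'_h$. Set $\underline V_h=H-h+1-\overline V'_h$.
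6. Return $(\mu,\nu)$.

---

**Algorithmic design.** Both value iterations set their bonuses from the perturbed counts $\widetilde N$ alone. The downward shift in step 3 ensures that a count never promises more data than $\pi^{\rm exp}$ can deliver. The policy $\pi^{\rm exp}$ itself need not be replicable, since it only supplies answers to queries. By (1), $\kappa$ and every active $\tau_h(s)$ lie in the range required by Assumption 3.1.

## 4 Main results

**Theorem 4.1.** *With any Sampler satisfying Assumption 3.1, Rep-Nash-VI is an $(\alpha,\beta,\rho)$-learner that outputs Markov policies. Its number of episodes is*
$$O\big(H^8S^2\,\Gamma\,\iota^6/(\alpha^2\rho^2)\big).$$

Section 5.1 achieves $\Gamma=\widetilde O((A+B)^2)$. The next theorem shows that the quadratic dependence is unavoidable.

**Theorem 4.2.** *Let $S\ge5$, $H\ge3$, $A,B\ge2$, $\alpha\le H/192$ and $\rho,\beta\le1/20$. If an $(\alpha,\beta,\rho)$-learner uses at most $K$ episodes, then*
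$$K=\Omega\Big(\frac{H^4S^2\min\{A,B,H^2/\alpha^2\}^2}{\alpha^2\rho^2}\Big).$$

For $A\asymp B$ and $\alpha\lesssim H/\sqrt A$, the optimal number of episodes is therefore $S^2AB/(\alpha\rho)^2$, up to logarithms and powers of $H$. The overhead over ordinary self-play is $SA/\rho^2$, whereas in MDPs it is at most $S/\rho^2$.

The lower bound stops growing once both players have more than $H^2/\alpha^2$ actions. In matrix games, this saturation is real.

**Theorem 4.3.** *Let $n\ge4$, and let $\alpha,\rho,\beta$ be below a small absolute constant. Up to factors polylogarithmic in $n/(\alpha\rho\beta)$, the optimal number of queries of an $(\alpha,\beta,\rho)$-learner for $n\times n$ matrix games is*
$$\frac n{\alpha^2}+\frac{\min\{n,\alpha^{-2}\}^2}{\alpha^2\rho^2}.$$

The three theorems are proved in Appendix B.

## 5 Samplers for balanced and unbalanced games

The two lemmas of this section are proved in Appendix C.

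### 5.1 Gibbs Sampler for balanced games

By duplicating actions, assume that $M$ is $n\times n$ with $n=\max\{A,B,2\}$. Let $D=n\iota$. For a strategy $q$ and $v\in\mathbb R$, define
$$w_a^M(q,v)=\exp\Big(\frac{(Mq)_a-v}{\tau}\Big),\qquad G_M(dq,dv)\propto\exp\Big(-D\Big[\sum_bq_b\log q_b+\frac v\tau+\sum_aw_a^M\Big]\Big)\,dq\,dv .$$
The vector $w^M$ acts as a soft best response to $q$. To first order, an error in $M(a,b)$ changes the log-density in proportion to $w_aq_b$. We would therefore like to query $(a,b)$ at a rate proportional to $w_aq_b$. The Sampler learns these rates in rounds.

Let $N=2\cdot10^4D^2/(\tau\kappa)^2$, and initialize the *caps* $u_a=z_b=6/n$. For $t=0,\dots,\iota$:

1. Query each $(a,b)$ afresh $\lceil Nu_az_b\rceil$ times. Let $M_t$ be the matrix of these averages.
2. Set $u_a=5\,\mathbb E_{G_{M_t}}[w_a^{M_t}]+1/n$ and $z_b=5\,\mathbb E_{G_{M_t}}[q_b]+1/n$.

The output is $\widehat G=G_{M_\iota}$.

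**Lemma 5.1.** *The Gibbs Sampler satisfies Assumption 3.1 with $G=G_M$ and $\Gamma=O((A+B)^2\iota^3)$.*

Substituting this cost into Theorem 4.1 gives our main upper bound.

**Theorem 5.2.** *Rep-Nash-VI with the Gibbs Sampler is an $(\alpha,\beta,\rho)$-learner using $\widetilde O(H^8S^2(A+B)^2/(\alpha^2\rho^2))$ episodes.*

### 5.2 Local Sampler for unbalanced games

The second Sampler randomizes each observation, as the Local Privatizer of Qiao and Wang (2024) does, and then compresses the answer. Let $m=\min\{A,B\}$, $\epsilon=\kappa/(2\sqrt{m\iota})$ and $g=\lceil m/\tau\rceil$.

Query each entry $\lceil\iota/(\epsilon\tau)^2\rceil$ times. Round each answer $y_i$ to a random sign $X_i$ with mean $2y_i-1$. The Sampler returns the law $\widehat G$, given $X$, of the following experiment.

1. Flip each $X_i$ independently with probability $(1-\epsilon)/2$ to obtain $Y_i$. Let $\widetilde M(a,b)$ be $(1+\overline Y_{ab}/\epsilon)/2$ clipped to $[0,1]$, where $\overline Y_{ab}$ is the average for entry $(a,b)$.
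2. Take a basic optimal solution $q^\circ$ of the linear program for $\mathrm{val}(\widetilde M)$. It has at most $m$ nonzero coordinates.
3. Round these coordinates up or down to multiples of $1/g$, preserving their sum, to obtain $q$. Round $\mathrm{val}(\widetilde M)$ up to a multiple $v$ of $1/g$. Output $(q,v)$.

**Lemma 5.3.** *The Local Sampler satisfies Assumption 3.1 with $\Gamma=5AB\min\{A,B\}\iota^2$.*

Theorem 4.1 now gives the following bound.

**Theorem 5.4.** *Rep-Nash-VI with the Local Sampler is an $(\alpha,\beta,\rho)$-learner using $\widetilde O(H^8S^2AB\min\{A,B\}/(\alpha^2\rho^2))$ episodes.*

### 5.3 Some discussions

Theorem 5.4 improves on Theorem 5.2 when $\min\{A,B\}^2\ll\max\{A,B\}$. At $B=1$ it has the same dependence on $S,A,\alpha,\rho$ as the bound of Hopkins et al. (2025).

Our bounds do not match in three respects. They differ by a factor $H^4$. They leave a gap when $A$ and $B$ have different orders. For Markov games, unlike matrix games, they also leave a gap when $\alpha\gg H/\sqrt A$.

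The guarantees for Algorithm 1 are statistical. As in earlier work, correlated sampling in high dimension may take exponential time.

## 6 Proof overview

**Step (1): counts.** Averaging $R\approx SH/\rho^2$ runs makes the vector of log-counts stable in Euclidean norm, so a small Gaussian perturbation makes it replicable. The AM–GM inequality then shows that the bonuses are small along every policy and that active states are visited often enough.

**Step (2): value iteration.** We compare each run with an ideal run that feeds the distributions $G$ to CS in place of $\widehat G$. The ideal run depends only on the game and the seed. Squared Hellinger distances are subadditive across states, so $\kappa\approx\rho/(H\sqrt S)$ suffices.

**Step (3): the Gibbs Sampler.** Good query rates require knowledge of $G_M$, and learning $G_M$ requires good query rates. We resolve this by showing that the mass of $w$ and $q$ above the caps is controlled by the previous round's KL error. The KL error then halves in every round until it reaches order $\kappa^2$.

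**Step (4): the lower bound.** We add unknown row biases to a Hadamard game, so that a near-optimal strategy must cancel every bias. For a fixed seed, a replicable learner divides the cube of biases into exponentially small cells. Such cells have a large total boundary, and two runs disagree near that boundary unless $K$ is large.

## 7 Conclusion

For balanced zero-sum Markov games at high accuracy, replicable self-play takes $S^2AB/(\alpha\rho)^2$ episodes, up to logarithmic and horizon factors. The dependence on the joint action space comes from having to agree on a mixed strategy. Besides closing the gaps of Section 5.3, it would be interesting to study replicable correlated equilibria with many players.

## A Extended related works

Bun et al. (2023) give reductions between privacy and replicability for i.i.d. data, and Banihashem et al. (2026) study the composition of replicable algorithms. Zhang et al. (2023) study minimax optimization under a different requirement, namely that two outputs be close.

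The distribution $G_M$ is a regularized exponential mechanism (McSherry and Talwar, 2007; Gopi et al., 2022). Combining exponential mechanisms with correlated sampling goes back to Ghazi et al. (2021). Lemma 5.3 uses the classical tensorization of strong data processing inequalities (Ahlswede and Gács, 1976). Hadamard matrices are a familiar tool in reconstruction attacks (Dwork and Yekhanin, 2008). The upper bound in Theorem 4.3 combines the dynamics of Grigoriadis and Khachiyan (1995) with the idea, used by Hopkins et al. (2024), of spending extra samples only on near-ties.

## B Proof of main theorems

### B.1 Properties of the perturbed counts

**Lemma B.1.** *With probability at least $1-HSABK_0e^{-\iota}$, a run of Explore satisfies*
$$\max_\pi\mathbb E_\pi\sum_hx_h^{K_0+1}(s_h)\le14H\sqrt{Sn_0/K_0},$$
*where $\pi$ ranges over joint policies.*

*Proof.* Let $\eta_t^i=\eta_i\prod_{j=i+1}^t(1-\eta_j)$. By Jin et al. (2018, Section 4 and Lemma 4.1), for $t,i\ge1$,
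$$\sum_{i\le t}\eta_t^i=1,\qquad\sum_{i\le t}(\eta_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\eta_t^i=1+\frac1H .$$
Let $Q^k,V^k$ be the estimates at the start of episode $k$. If $(h,s,c)$ was visited before episode $k$ in episodes $k_1,\dots,k_t$ with $t\ge1$, then
$$Q_h^k(s,c)=\sum_{i\le t}\eta_t^i\Big[x_h^{k_i}(s)+V_{h+1}^{k_i}(s_{h+1}^{k_i})+\sqrt{H^3\iota/i}\Big].\tag{2}$$

Let $U_h^k\in[0,H]$ be the optimal value function for the reward $x^k$. It is determined before episode $k$ and is nonincreasing in $k$. By Azuma–Hoeffding and a union bound over $(h,s,c,t)$, with the stated probability we always have
$$\sum_{i\le t}\eta_t^i\big[P_hU_{h+1}^{k_i}(s,c)-U_{h+1}^{k_i}(s_{h+1}^{k_i})\big]\le\sqrt{H^3\iota/t}.$$
Suppose that $V_{h+1}^k\ge U_{h+1}^k$ for all $k$. Then (2) and monotonicity in $k$ give $Q_h^k\ge x_h^k+P_hU_{h+1}^k$. This also holds when $t=0$, since then $Q_h^k=H$. By backward induction, $V_1^k\ge U_1^k\ge U_1^{K_0+1}$ for all $k$.

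Let $\sigma_h=\sum_kV_h^k(s_h^k)$, and sum (2) over the pairs visited at step $h$. First visits contribute at most $HSAB\le\sqrt{Sn_0K_0}$. Each bracket receives total weight at most $1+1/H$. By Cauchy–Schwarz, the rewards sum to at most $2\sqrt{Sn_0K_0}$, and the bonuses to at most $2\sqrt{H^3\iota SABK_0}\le2\sqrt{Sn_0K_0}$. Hence
$$\sigma_h\le(1+1/H)\big(\sigma_{h+1}+5\sqrt{Sn_0K_0}\big).$$
It follows that $K_0U_1^{K_0+1}(s_1)\le\sigma_1\le5eH\sqrt{Sn_0K_0}$. ∎

From now on we analyze a virtual algorithm that never aborts: an unfinished Sampler receives extra independent answers from the correct distribution. It coincides with Algorithm 1 whenever no extra answer is needed.

**Lemma B.2.** *With probability at least $1-6HSABRK_0e^{-\iota}$, no extra answer is needed, and*
$$\max_\pi\mathbb E_\pi\sum_h\tau_h(s_h)\le\frac{\alpha}{6H\iota}.$$

*Proof.* Assume that Lemma B.1 holds in all $R$ runs. Assume also that $\|\widetilde\phi-\widehat\phi\|_\infty\le1$, which fails with probability at most $2HSe^{-\iota}$. Then $e^{\widehat\phi-2}\le\widetilde N\le e^{\widehat\phi}$. Two applications of AM–GM give
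$$\tau_h(s)\le\frac{2e}R\sum_j\sqrt{\frac{n_0}{n_0+N_{h,j}(s)}},\qquad\widetilde N_h(s)\le n_0+\frac1R\sum_jN_{h,j}(s).$$
The first inequality and Lemma B.1 give the bound $28eH\sqrt{Sn_0/K_0}\le\alpha/(6H\iota)$.

To count visits, consider adapted indicators whose conditional means sum to $\Lambda$. The exponential supermartingales with parameters $\pm1$ show that their sum exceeds $2\Lambda+\iota$, or falls below $\Lambda/2-\iota$, with probability at most $e^{-\iota}$ each.

Fix $(h,s)$, and let $\Lambda$ be the sum of the probabilities with which the $RK_0$ exploration policies reach it. Outside probability $3e^{-\iota}$, we have $\sum_jN_{h,j}(s)\le2\Lambda+\iota$, and each of the two batches for layer $h$ visits $s$ at least $\Lambda/(2H)-\iota$ times.

If $(h,s)$ is active, then $\widetilde N_h(s)\ge4n_0$, so $\sum_jN_{h,j}(s)\ge\frac34R\widetilde N_h(s)$. The number of visits in each batch is then at least
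$$\frac{3R\widetilde N_h(s)}{16H}-\frac{5\iota}4\ \ge\ \frac{R\widetilde N_h(s)}{8H}\ \ge\ \frac{144S\widetilde N_h(s)}{H\iota\rho^2}=\frac{\Gamma}{(\tau_h(s)\kappa)^2}.$$
A union bound completes the proof. ∎

### B.2 Proof of Theorem 4.1

The number of episodes is $RK_0+2HK_1=O(RK_0)$, which is the stated bound.

Condition on everything before the batch for layer $h$. Then $\overline V_{h+1}$ is fixed. We may draw in advance an i.i.d. list of next states for each $(s,a,b)$ and answer queries from these lists. Each Sampler therefore faces the matrix game $M_{h,s}$, and Assumption 3.1 applies.

Let $\mathcal E$ be the event that Lemma B.2 holds and that part 2 of the assumption holds for all of the at most $2HS$ Samplers. By (1), $\mathbb P(\mathcal E^c)\le\rho\beta/8$.

**Accuracy.** On $\mathcal E$, we claim that for all $(h,s)$,
$$V_h^{\dagger,\nu}(s)\le\overline V_h(s)\le V_h^\star(s)+\max_{a,b}P_h(\overline V_{h+1}-V_{h+1}^\star)(s,a,b)+3H\iota\,\tau_h(s).\tag{3}$$
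We use backward induction. At an active state,
$$V_h^{\dagger,\nu}(s)\le H\max_a(M_{h,s}q_s)_a\le H(v_s+3\tau_h(s))\le H\,\mathrm{val}(M_{h,s})+3H\iota\,\tau_h(s).$$
Since $0\le V_h^{\dagger,\nu}\le H-h+1$, the clipped value $\overline V_h(s)$ still lies between the two ends of this chain. The map val is monotone and commutes with adding constants, and $V_h^\star(s)=\mathrm{val}((r_h+P_hV^\star_{h+1})(s,\cdot,\cdot))$. This gives (3).

At an inactive state, the left inequality is immediate. The right one holds because $\tau_h(s)>1$ and $\overline V_{h+1}\ge V_{h+1}^{\dagger,\nu}\ge V_{h+1}^\star$.

Unrolling (3) and applying Lemma B.2 gives $V_1^{\dagger,\nu}(s_1)\le\overline V_1(s_1)\le V_1^\star(s_1)+\alpha/2$. The same argument for step 5 gives $V_1^{\mu,\dagger}(s_1)\ge\underline V_1(s_1)\ge V_1^\star(s_1)-\alpha/2$.

**Replicability.** The output is a function of the results of the $2H+1$ calls to CS. We assign a target distribution to each call. In step 2, the target is $\mathcal N(\mathbb E\widehat\phi,\frac1{2\iota}I)$. In a layer, it is $\bigotimes_sG_s$, with $G_s$ given by Assumption 3.1. Each target is determined by the game and the results of earlier calls. The *ideal run*, which always applies CS to the target, therefore depends only on the game and the seed.

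Say that a call *misses* if its result differs from the result of CS on its target with the same seed. If no call misses, then by induction the output is that of the ideal run. The seed of a call is independent of both its input and its target, so Lemma 2.2 bounds the probability of a miss.

In step 2, each coordinate of $\widehat\phi$ averages $R$ independent variables with range at most $\log(1+K_0)\le\iota$. By Pinsker's inequality, the miss probability is at most
$$\sqrt{2\iota}\;\mathbb E\|\widehat\phi-\mathbb E\widehat\phi\|_2\le\sqrt{SH\iota^3/(2R)}\le\rho/8 .$$
In a layer, it is at most
$$2\Big(2\sum_s\mathbb E\,\mathrm{Hel}^2(\widehat G_s,G_s)\Big)^{1/2}\le2\kappa\sqrt{2S}\le\rho/(8H).$$
Including the probability of aborting, one run differs from the ideal run with probability at most $\rho/8+\rho/4+\rho/8=\rho/2$. Two runs with the same seed share their ideal run, so they agree with probability at least $1-\rho$. ∎

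### B.3 Proof of Theorem 4.2

**The hard matrix.** Let $\gamma=192\alpha/H\le1$. Let $d$ be the largest power of two not exceeding $\min\{A/2,B/2,\gamma^{-2}\}$, and let $W$ be a $d\times d$ Hadamard matrix. Both players have actions $[d]\times\{\pm1\}$, and any further actions are duplicates. For $\theta\in[-1,1]^d$, define
$$M_\theta\big((i,\sigma),(j,\sigma')\big)=\frac12+\frac{\sigma(\sigma'W_{ij}-\gamma\theta_i)}8\in\Big[\frac14,\frac34\Big].$$
For a column strategy $q$, put $x_j=q(j,+)-q(j,-)$. Every $x$ with $\|x\|_1\le1$ arises in this way, and
$$\max_a(M_\theta q)_a=\tfrac12+\tfrac18\|Wx-\gamma\theta\|_\infty .\tag{4}$$
The vector $x=\gamma W^\top\theta/d$ solves $Wx=\gamma\theta$ and has $\|x\|_1\le\sqrt d\|x\|_2=\gamma\|\theta\|_2\le1$. Hence $\mathrm{val}(M_\theta)=1/2$.

**The Markov game.** There is an initial waiting state, a good and a bad absorbing state, and $S-3$ other states. Let $H'=\lfloor H/3\rfloor$. Whatever the actions, the process waits until a uniformly random step $h\in\{2,\dots,H'+1\}$, at which it is in a uniformly random one of the $S-3$ states. Call such a pair $c=(h,s)$ a *context*.

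From context $c$, the process moves to the good state with probability $M_{\theta_c}(a,b)$, and otherwise to the bad state. The only reward is 1 per step in the good state from step $H'+2$ onward, which totals at least $H/3$.

The parameter $\theta=(\theta_c)_c$ has $m=(S-3)H'd\ge2$ coordinates. We draw it uniformly from $[-1,1]^m$.

**Each output is correct for few parameters.** Fix an output $o=(\mu,\nu)$, and let $\Theta_o$ be the set of $\theta$ for which it is $\alpha$-approximate Nash. Let the max-player use a fixed action while waiting. Then $\nu$ induces a strategy $q_c$ at each context, and this strategy does not depend on $\theta$.

Put $\widehat\theta_c=Wx_c/\gamma$. For $\theta\in\Theta_o$, (4) shows that the average of $\|\widehat\theta_c-\theta_c\|_\infty$ over contexts is at most $24\alpha/(H\gamma)=1/8$. So $\Theta_o$ lies in an $\ell_1$ ball of radius $m/8$, and
$$\mathbb P(\theta\in\Theta_o)\le(m/8)^m/m!\le(e/8)^m\le e^{-m}.\tag{5}$$

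Now fix the seed, and assume without loss of generality that exactly $K$ episodes are played. There are finitely many transcripts, so the probability $F_o(\theta)$ of output $o$ is a polynomial. Define the disagreement and error probabilities
$$\mathrm{dis}(\theta)=1-\sum_oF_o(\theta)^2,\qquad\mathrm{err}(\theta)=\sum_{o:\,\theta\notin\Theta_o}F_o(\theta).$$
Let $g_o$ be $4F_o-2$ clipped to $[0,1]$. At each $\theta$, at most one $g_o$ is positive. Moreover, $\max_oF_o\le3/4$ implies $\mathrm{dis}\ge1/4$.

We bound $\sum_o\mathrm{Ent}(g_o)$ from both sides, where $\mathrm{Ent}(g)=\mathbb E_\theta[g\log(g/\mathbb E_\theta g)]$. We use two standard facts (Boucheron et al., 2013, Chapter 4):

- $\mathrm{Ent}(g)\ge\mathbb E[g\psi]$ whenever $\mathbb Ee^\psi\le1$.
- Under a product measure, $\mathrm{Ent}(g)$ is at most the sum of the expected one-coordinate entropies.

**The entropy is large.** By (5), we may take $\psi=m\mathbf 1_{\Theta_o}-\log2$ for $g_o$. If $\mathrm{dis}<1/4$ and $\mathrm{err}<3/4$, then some output has $F_o>3/4$ and $\theta\in\Theta_o$. Therefore $\sum_og_o\mathbf 1_{\Theta_o}\ge1-4\,\mathrm{dis}-\frac43\mathrm{err}$ everywhere. Since $\sum_og_o\le1$,
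$$\sum_o\mathrm{Ent}(g_o)\ge m\big(1-4\,\mathbb E_\theta\mathrm{dis}-\tfrac43\mathbb E_\theta\mathrm{err}\big)-\log2 .\tag{6}$$

**The entropy is small unless $K$ is large.** For a nonnegative Lipschitz function $g$ on $[-1,1]$, the inequality $\log y\le y-1$ gives $\mathrm{Ent}(g)\le\max g-\mathbb Eg\le2\,\mathbb E|g'|$. By the second fact, $\mathrm{Ent}(g_o)\le2\,\mathbb E_\theta\|\nabla g_o\|_1$.

Fix $\theta$ and $\zeta\in\{\pm1\}^m$. Let $Z$ be the derivative of the transcript's log-likelihood in direction $\zeta$. Each episode contains one $\theta$-dependent Bernoulli draw. Its mean lies in $[1/4,3/4]$ and has derivative $\pm\gamma/8$ in direction $\zeta$, whichever actions were chosen. Thus $Z$ is a sum of $K$ martingale differences, each of variance at most $\gamma^2/12$. By Cauchy–Schwarz,
$$\langle\zeta,\nabla F_o\rangle=\mathrm{Cov}(\mathbf 1\{\text{output}=o\},Z)\le\gamma\sqrt K/6 .$$
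Maximizing over $\zeta$ gives $\|\nabla F_o\|_1\le\gamma\sqrt K/6$.

Almost everywhere, $\nabla g_o$ vanishes unless $1/2<F_o<3/4$. This happens for at most one $o$, and only where $4\,\mathrm{dis}\ge1$. Hence
$$\sum_o\mathrm{Ent}(g_o)\le2\cdot4\cdot\frac{\gamma\sqrt K}6\cdot4\,\mathbb E_\theta\mathrm{dis}\le6\gamma\sqrt K\,\mathbb E_\theta\mathrm{dis}.\tag{7}$$

Finally, average (6) and (7) over the seed. The averages of dis and err are at most $\rho$ and $\beta$, both at most $1/20$. We obtain
$$6\gamma\rho\sqrt K\ge\tfrac{11}{15}m-\log2\ge m/3 .$$
So $K\ge m^2/(18\gamma\rho)^2$, which is the claimed bound. ∎

### B.4 Proof of Theorem 4.3

**Lower bound.** Apply the argument of Section B.3 to the single matrix $M_\theta$ with Bernoulli answers, taking $\gamma=64\alpha$ and $m=d\ge2$. This gives the second term.

For the first term, take all columns identical. By Markov's inequality, an arm drawn from an $\alpha$-optimal row strategy is $O(\alpha)$-optimal except with a small constant probability. Finding such an arm requires $\Omega(n/\alpha^2)$ queries (Mannor and Tsitsiklis, 2004, Theorem 1).

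**Upper bound for $n\le\alpha^{-2}$.** Run the Gibbs Sampler once for each player, with $\tau=\alpha/(6\iota)$ and $\kappa=\rho/12$, and apply CS to each result. The gap is at most $6\iota\tau=\alpha$ with probability $1-8e^{-\iota}$. As in Section B.2, a run differs from the ideal run with probability at most $4\sqrt2\kappa\le\rho/2$. The cost is $\widetilde O(n^2/(\alpha\rho)^2)$.

**Upper bound for $n>\alpha^{-2}$.** Let $T=\lceil32\iota/\alpha^2\rceil$ and $\eta=\alpha/4$. Take independent standard Gumbel variables $g_{t,a},g'_{t,b}$ from the seed, and define
$$a_t=\arg\max_a\Big[g_{t,a}+\eta\sum_{i<t}M(a,b_i)\Big],\qquad b_t=\arg\max_b\Big[g'_{t,b}-\eta\sum_{i<t}M(a_i,b)\Big].$$
Call the bracketed quantities *scores*. The sequence depends only on $M$ and the seed. Given the past, $a_t$ and $b_t$ are independent draws from exponential weights. The regret bound for exponential weights and Azuma–Hoeffding show that, with probability $1-2e^{-\iota}$, the empirical distributions of the two sequences have Nash gap at most
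$$2\Big(\frac{\log n}{\eta T}+\frac\eta8+\sqrt{\frac\iota{2T}}\Big)\le\alpha .$$
It remains to compute the sequence from queries.

After round $t$, query every $(a,b_t)$ and every $(a_t,b)$ a total of $2\iota^2$ times each. This costs $\widetilde O(n/\alpha^2)$ overall. By Hoeffding's inequality, it determines each score to within 1, except with probability $2e^{-\iota}$. In each selection, keep the actions whose estimated score is within 2 of the largest. They include the winner, and all are within 4 of it.

Run successive elimination on these actions, with Hoeffding intervals of failure probability $e^{-\iota}$. A query $(a,b_I)$ with $I$ uniform in $[t-1]$ gives an unbiased estimate of the score of $a$, with range at most $\eta T$. Columns are treated in the same way. An action that trails the winner by $y$ is removed after $O(\eta^2T^2\iota/y^2)$ queries. The winner is queried no more often than the last action removed.

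We now bound the gaps $y$. Given the past, the variables $e^{-\text{score}}$ are independent exponentials, with rates summing to some $\Lambda$. Their minimum has mean $1/\Lambda$. By memorylessness, the expected number of losing actions within $y\le4$ of the winner is at most $\Lambda(e^y-1)/\Lambda\le14y$. Over all $2T$ selections it is at most $28Ty$.

Set $y_0=\rho/(224T)$. Some gap is at most $y_0$ with probability at most $\rho/8$. Integration by parts gives
$$\mathbb E\sum_{y_0<y\le4}y^{-2}\le56T/y_0 .$$
By Markov's inequality, this sum is $O(T^2/\rho^2)$ except with probability $\rho/8$.

We therefore give the elimination steps a total budget of $O(\eta^2T^4\iota/\rho^2)=\widetilde O(\alpha^{-6}\rho^{-2})$ queries. If it runs out, we return the result of ordinary self-play with Exp3.P (Auer et al., 2002), which takes $\widetilde O(n/\alpha^2)$ queries at confidence $1-\beta/2$.

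For large $C$, all confidence intervals hold except with probability $\rho\beta/8$. The output is thus accurate with probability at least $1-\beta$. It equals the pair determined by the seed with probability at least $1-\rho/2$, which gives replicability. ∎

## C Missing proofs in Section 5

### C.1 Proof of Lemma 5.1

Write
$$f(q)=\tau\log\sum_ae^{(Mq)_a/\tau},\qquad F(q)=f(q)+\tau\sum_bq_b\log q_b,\qquad\omega=\sum_aw_a^M .$$
Substituting $v=f(q)-\tau\log\omega$ shows that $q$ and $\omega$ are independent under $G_M$. The strategy $q$ has density proportional to $e^{-DF/\tau}$, and $\omega$ is Gamma distributed with shape and rate $D$.

In particular, $\mathbb E\omega=1$, so the caps always satisfy $\sum_au_a=\sum_bz_b=6$. The number of queries is at most $(\iota+1)(36N+n^2)=O(n^2\iota^3/(\tau\kappa)^2)$.

Let $\epsilon_0=1/200$. Let $\mathcal E_t$ be the event that $\|M_j-M\|_\infty\le\epsilon_0\tau$ for all $j\le t$. Each entry is queried at least $N/n^2$ times per round, so Hoeffding's inequality gives
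$$\mathbb P(\mathcal E_\iota^c)\le2n^2(\iota+1)e^{-\iota^2}\le e^{-\iota}.\tag{8}$$

**Lemma C.1** (Accuracy). *For any matrix $M$, a draw from $G_M$ satisfies $\max_a(Mq)_a\le v+2\tau\le\mathrm{val}(M)+2\iota\tau$ with probability at least $1-3e^{-\iota}$.*

*Proof.* Let $q^\star$ minimize $F$, and put $\psi=D(F-F(q^\star))/\tau$. Convexity gives $\psi((q+q^\star)/2)\le\psi(q)/2$. A change of variables then gives $\int e^{-\psi/2}\le2^{n-1}\int e^{-\psi}$. By Markov's inequality, $\mathbb P(\psi\ge2D)\le2^{n-1}e^{-D}\le e^{-\iota}$.

The Chernoff bound for the Gamma distribution gives $\mathbb P(|\log\omega|>2)\le2e^{-D}$. Outside these two events,
$$\max_a(Mq)_a\le f(q)\le v+2\tau\le f(q)+4\tau\le F(q^\star)+(\log n+6)\tau\le\mathrm{val}(M)+(2\log n+6)\tau .$$
Finally, $2\log n+6\le2\iota$. ∎

Applying Lemma C.1 to $M_\iota$ and using (8) proves part 2 of Assumption 3.1. For part 1, we first show that partial sums of $w$ and $q$ have light tails. Write $w(J)=\sum_{a\in J}w_a$, and similarly for other vectors.

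**Lemma C.2.** *For any matrix $M$, any $J\subseteq[n]$ and $T\in\{w^M(J),q(J)\}$,*
$$\log\mathbb E_{G_M}e^{DT/2}\le D\,\mathbb E_{G_M}T .$$

*Proof.* We use the inequality of Brascamp and Lieb (1976). For a density proportional to $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\succ0$, it states that $\mathrm{Var}(T)\le\mathbb E[\nabla T^\top(\nabla^2\Phi)^{-1}\nabla T]$ for smooth square-integrable $T$. Our domain is the relative interior of the simplex times $\mathbb R$.

For $0\le\lambda\le D/2$, let $\Phi_\lambda$ be the potential of $G_M$ tilted by $e^{\lambda T}$. The tilt is integrable, with all moments of $T$ finite, because $\omega$ has rate $D$. Each $\log w_a$ is affine. Let $\ell_a(x)$ be its derivative in a direction $x$, and let $x_b$ be the $q$-components of $x$. Then, for $x\neq0$,
$$x^\top\nabla^2\Phi_\lambda\,x\ge D\sum_b\frac{x_b^2}{q_b}+\frac D2\sum_aw_a\ell_a(x)^2>0 .$$
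The derivative of $T$ in direction $x$ is $\sum_Jw_a\ell_a(x)$ or $\sum_Jx_b$. In either case, Cauchy–Schwarz bounds its square by $\frac{2T}D\,x^\top\nabla^2\Phi_\lambda x$. Hence $\nabla T^\top(\nabla^2\Phi_\lambda)^{-1}\nabla T\le2T/D$.

For $\Lambda(\lambda)=\log\mathbb E_{G_M}e^{\lambda T}$, the Brascamp–Lieb inequality now reads $\Lambda''\le\frac2D\Lambda'$. Integrating twice gives $\Lambda(D/2)\le\frac D2(e-1)\Lambda'(0)\le D\,\mathbb E_{G_M}T$. ∎

From now on, $w=w^M$ refers to the true matrix. Let $k_t=\mathrm{KL}(G_M\|G_{M_t})$ and $\delta_0=ne^{-\iota/2}$. The conditions on $\iota$ and $\kappa$ imply $\delta_0\le\kappa^2/8$.

**Lemma C.3** (Mass above the caps). *Let $u,z$ be the caps computed from $M_{t-1}$. Put $U_1=\sum_a(w_a-u_a)_+$ and $U_2=\sum_b(q_b-z_b)_+$. On $\mathcal E_{t-1}$, for $i=1,2$,*
$$\log\mathbb E_{G_M}e^{DU_i/2}\le\tfrac52k_{t-1}+\delta_0 .$$

*Proof.* Write $G'=G_{M_{t-1}}$ and $w'=w^{M_{t-1}}$. On $\mathcal E_{t-1}$ we have $w\le\frac54w'$ pointwise. The Donsker–Varadhan inequality and Lemma C.2 for $G'$ give
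$$\tfrac D2\,\mathbb E_{G_M}w'(J)\le k_{t-1}+D\,\mathbb E_{G'}w'(J).$$
Now apply Lemma C.2 to $G_M$ and use the definition of $u$:
$$\log\mathbb E_{G_M}e^{Dw(J)/2}\le\tfrac52k_{t-1}+\tfrac52D\,\mathbb E_{G'}w'(J)=\tfrac52k_{t-1}+\tfrac D2u(J)-\tfrac\iota2|J| .$$
Since $U_1=\max_J(w(J)-u(J))$, summing over all $J$ yields
$$\mathbb E_{G_M}e^{DU_1/2}\le e^{5k_{t-1}/2}(1+e^{-\iota/2})^n .$$
The proof for $U_2$ is the same, with $q$ in place of both $w$ and $w'$. ∎

**Lemma C.4** (Contraction). *For $t\ge1$,*
$$\mathbb E[k_t\mathbf 1_{\mathcal E_t}]\le\tfrac12\mathbb E[k_{t-1}\mathbf 1_{\mathcal E_{t-1}}]+\kappa^2/4 .$$

*Proof.* Condition on the earlier rounds, and assume $\mathcal E_{t-1}$. Write $\langle\cdot\rangle$ for expectation under $G_M$. Let $\Delta=M_t-M$ and $y=\Delta q/\tau$. The density of $G_{M_t}$ relative to $G_M$ is proportional to $e^{-X}$, where $X=D\sum_aw_a(e^{y_a}-1)$. Therefore
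$$k_t=\langle X\rangle+\log\langle e^{-X}\rangle .\tag{9}$$

We separate the parts below and above the caps. Let $\bar w=\min\{w,u\}$ and $\bar q=\min\{q,z\}$ coordinatewise, and let $\bar y=\Delta\bar q/\tau$. Define
$$Y=D\sum_a\bar w_a\bar y_a,\qquad Y_2=2D\sum_a\bar w_a\bar y_a^2,\qquad Z=\epsilon_0D(U_1+6U_2).$$
On $\mathcal E_t$ we have $|y_a|\le\epsilon_0$ and $|y_a-\bar y_a|\le\epsilon_0U_2$. Using $\sum_a\bar w_a\le6$ and $U_2\le1$, we get
$$\Big|D\sum_aw_ay_a-Y\Big|\le Z,\qquad D\sum_aw_ay_a^2\le Y_2+2\epsilon_0Z .$$
Since $y_a\le e^{y_a}-1\le y_a+y_a^2$, it follows that $Y-Z\le X\le Y+Y_2+\frac32Z$.

Insert these bounds into (9). Cauchy–Schwarz and $\langle Z\rangle\le\frac12\log\langle e^{2Z}\rangle$ give, on $\mathcal E_t$,
$$k_t\le\underbrace{\langle Y\rangle+\tfrac12\log\langle e^{-2Y}\rangle+\langle Y_2\rangle}_{\rm(i)}+\underbrace{\tfrac54\log\langle e^{2Z}\rangle}_{\rm(ii)} .$$

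For term (ii), write $2Z=4\epsilon_0\cdot\frac{DU_1}2+24\epsilon_0\cdot\frac{DU_2}2$. Since $28\epsilon_0\le1$, Hölder's inequality and Lemma C.3 give
$${\rm(ii)}\le35\epsilon_0\big(\tfrac52k_{t-1}+\delta_0\big)\le\tfrac12k_{t-1}+\kappa^2/8 .$$

Term (i) is nonnegative for every $\Delta$ by Jensen's inequality. We may therefore drop the indicator of $\mathcal E_t$ when taking its expectation. The entries of $\Delta$ are independent and centered, and $\Delta(a,b)$ averages at least $Nu_az_b$ answers. For fixed $(q,v)$ we thus have $\mathbb E_\Delta Y=0$. Hoeffding's lemma and the variance bound $1/4$ give
$$\log\mathbb E_\Delta e^{-2Y}\le\frac{D^2}{2\tau^2}\sum_{a,b}\frac{\bar w_a^2\bar q_b^2}{Nu_az_b}\le\frac{3D^2}{\tau^2N},\qquad\mathbb E_\Delta Y_2\le\frac D{2\tau^2}\sum_{a,b}\frac{\bar w_a\bar q_b^2}{Nu_az_b}\le\frac{Dn}{2\tau^2N}.$$
By Fubini's theorem and Jensen's inequality, $\mathbb E_\Delta{\rm(i)}\le2D^2/(\tau^2N)\le\kappa^2/8$. Adding the two bounds and averaging over the earlier rounds proves the lemma. ∎

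To start the recursion, note that (9) also holds for $t=0$, and that $|X|\le D\omega/100$ on $\mathcal E_0$. The moment generating function of $\omega$ gives $k_0\le D/100-D\log0.99\le D$. Iterating Lemma C.4,
$$\mathbb E[k_\iota\mathbf 1_{\mathcal E_\iota}]\le2^{-\iota}n\iota+\kappa^2/2\le2\delta_0+\kappa^2/2\le\kappa^2 .$$
Together with (8), this gives $\mathbb E\,\mathrm{Hel}^2(G_{M_\iota},G_M)\le\kappa^2/2+e^{-\iota}\le\kappa^2$. All these distributions have Lebesgue densities, so part 1 of Assumption 3.1 holds. ∎

### C.2 Proof of Lemma 5.3

The number of queries is $AB\lceil4m\iota^2/(\tau\kappa)^2\rceil\le\Gamma/(\tau\kappa)^2$.

**Accuracy.** By Hoeffding's inequality, $\|\widetilde M-M\|_\infty\le\tau$ except with probability $2ABe^{-2\iota}\le e^{-\iota}$. Also $\|q-q^\circ\|_1\le m/g\le\tau$. Hence
$$\max_a(Mq)_a\le\mathrm{val}(\widetilde M)+2\tau\le v+3\tau\le\mathrm{val}(M)+5\tau .$$

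**Stability.** Let $O=(q,v)$, with ties in the linear program broken by a fixed rule. Let $G$ be the unconditional law of $O$, which depends on the answer distributions only through $M$. The output is rational, so counting measure serves as the reference measure. It takes at most $\max\{A,B\}^m(g+1)^{m+1}\le e^{m\iota}$ values. Moreover, $\mathbb E\,\mathrm{KL}(\widehat G\|G)=I(O;X)$.

Consider one pair $(X_i,Y_i)$, with marginals $P_X,P_Y$. Its squared correlation is $\epsilon^2\mathrm{Var}(X_i)/\mathrm{Var}(Y_i)\le\epsilon^2$, and $P_Y(1)\in[1/4,3/4]$. Let $Q_Y$ be any law on $\{\pm1\}$, and let $Q_X$ be its image under the conditional law of $X_i$ given $Y_i$. For binary variables, $\chi^2$ contracts by exactly the squared correlation. Combining this with Pinsker's inequality,
$$\mathrm{KL}(Q_X\|P_X)\le\chi^2(Q_X\|P_X)\le\epsilon^2\chi^2(Q_Y\|P_Y)\le\tfrac{16}3\epsilon^2\,\mathrm{TV}(Q_Y,P_Y)^2\le3\epsilon^2\,\mathrm{KL}(Q_Y\|P_Y).$$
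Thus $I(U;X_i)\le3\epsilon^2I(U;Y_i)$ for every Markov chain $U-Y_i-X_i$.

The pairs $(X_i,Y_i)$ are independent, and $O$ is a function of $Y$. So both $X_{<i}-Y_{<i}-(O,X_i)$ and $(O,Y_{<i})-Y_i-X_i$ are Markov chains. By the chain rule,
$$I(O;X)=\sum_iI(O,X_{<i};X_i)\le\sum_iI(O,Y_{<i};X_i)\le3\epsilon^2\sum_iI(O,Y_{<i};Y_i)=3\epsilon^2I(O;Y).$$
The right side is at most $3\epsilon^2m\iota\le\kappa^2$. Hence $\mathbb E\,\mathrm{Hel}^2(\widehat G,G)\le\kappa^2$. ∎
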